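\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Note on Dominating All Envy-Free Assignments\\ under Uniform Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random assignment problem with uniform preferences, $n$ agents rank $n$ objects in a common order and differ only in their indifferences, as do unit-length jobs competing for time-slots. Sethuraman and Ye showed that on this domain the agents can disagree about which ordinally efficient and envy-free assignment is best, and that for $n\ge3$ no strategyproof mechanism always selects such an assignment. We show that on the same domain a single strategyproof and envy-free mechanism approximates all envy-free assignments at once. Every agent receives each of her upper contour sets with at least $1/e$ times the largest probability that any envy-free assignment gives her. If the supply of each object is multiplied by $e$, a strategyproof and envy-free mechanism gives her that largest probability in full. For this benchmark both constants are best possible as $n$ grows, even for mechanisms that are neither strategyproof nor envy-free.
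\end{abstract}

\section{Introduction}

We consider the problem of assigning $n$ objects to $n$ agents by lottery, one object to each agent and without money. Agents report ordinal preferences and compare lotteries by stochastic dominance. One would like a mechanism that is ordinally efficient, envy-free and strategyproof. The Probabilistic Serial (PS) mechanism~\cite{BM01} and its extension to indifferences (EPS)~\cite{KS06} have the first two properties, but in general no mechanism has all three~\cite{BM01}. They are compatible in the scheduling model of Cr\`es and Moulin~\cite{CM01,BM02}, where the objects are time-slots and each job strictly prefers earlier slots up to its deadline.

Our starting point is the note of Sethuraman and Ye~\cite{SY14} on the \emph{uniform} domain. Here an earlier slot is always weakly better, but each agent may group consecutive slots into indifference classes as she likes. Sethuraman and Ye found two difficulties. First, a profile can have several ordinally efficient and envy-free assignments, and different agents can favor different ones. Second, with three or more agents, an envy-free and ex post efficient mechanism cannot be even weakly strategyproof.

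The first difficulty suggests a question. Suppose that each agent claims what she would receive in the envy-free assignment that is best \emph{for her}. These claims are in general incompatible. What fraction of them can be met simultaneously, and how much additional supply would meet them in full? In view of the second difficulty, we also ask how much more is lost if the mechanism that meets the claims must itself be strategyproof and envy-free. In the worst case over all market sizes, nothing more is lost. On the uniform domain we prove the following.
\begin{itemize}
\item A strategyproof and envy-free mechanism gives every agent, for each of her upper contour sets, at least $1/e$ times the probability she has in any envy-free assignment. Every agent receives an object and every object is assigned (Theorem~\ref{thm:main}).
\item If each object has supply $e$, a strategyproof and envy-free mechanism gives every agent a lottery that she weakly prefers to her lottery in every envy-free assignment of the original supply (Theorem~\ref{thm:supply}).
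\item Neither constant can be replaced by a better one that holds for all $n$. This is so even if the mechanism need not be strategyproof or envy-free, and only ordinally efficient and envy-free assignments are used for comparison (Theorem~\ref{thm:tight}).
\end{itemize}
In scheduling terms, three servers always suffice to match every envy-free schedule of one server, and two servers do not.

Two further results mark the limits of these statements. If the designer need only approximate one ordinally efficient and envy-free assignment of her choice at each profile, strategyproofness and envy-freeness still rule out any constant factor above $4/5$ (Proposition~\ref{prop:single}). We do not determine the best constant for this weaker benchmark. Also, without a common order of the objects, no constant increase in supply meets all the claims (Proposition~\ref{prop:full}).

The closest earlier work on mechanisms that are both strategyproof and envy-free concerns strict preferences. Shende and Purohit~\cite{SP20} improve on equal division by pairwise exchanges. Basteck and Ehlers~\cite{BE23} consider profiles at which all first choices are distinct. They show that a strategyproof, envy-free and ex post weakly non-wasteful mechanism cannot guarantee the agents their first choices at these profiles with probability above $2/n$. Giving everybody her first choice is envy-free, so under their assumptions no factor above $2/n$ is possible for our benchmark. Thus the impossibility results carry over from the strict domain to the uniform domain, but the loss that they force falls from a factor of order $n$ to a constant. Exact compatibility of the three properties is known on several other restricted domains, including dichotomous preferences~\cite{BM04}, tier structures~\cite{LZ19} and sequentially dichotomous domains~\cite{Liu20}.

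Our work also belongs to the literature on approximation without money. For divisible goods, Cole, Gkatzelis and Goel~\cite{CGG13} truthfully give each agent a $1/e$ fraction of her proportionally fair utility by discarding resources. For matchings, Abebe et al.~\cite{ACGH20} truthfully approximate the Nash bargaining solution within a factor $2^{O(\sqrt{\log n})}$. We borrow the idea of a guarantee to each agent from these papers, in which the mechanisms are cardinal and the benchmark is a single allocation. Comparison with a benchmark that has fewer resources is standard in scheduling~\cite{KP00} and has been used in fair division~\cite{Akrami25}. The constant $e$ is also the optimal deterministic competitive ratio for the maximum speed, and for the number of machines with unit jobs, in online deadline scheduling~\cite{BKP07,DMPY14}. Those problems involve neither envy nor incentives, but their analysis, like ours, rests on interval constraints and a scale-invariant worst case.

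\section{Preliminaries}

\subsection{Model and Definitions}

The agents are $[n]=\{1,\dots,n\}$ and the objects are $o_1,\dots,o_n$. In the uniform domain each agent $i$ has a weak order with $o_1\succsim_i o_2\succsim_i\dots\succsim_i o_n$. We describe it by its set of \emph{cuts},
\[
S_i=\{k<n: o_k\succ_i o_{k+1}\}\cup\{n\}.
\]
The upper contour sets of agent $i$ are the sets $\{o_1,\dots,o_k\}$ with $k\in S_i$. Every subset of $[n]$ containing $n$ is a possible report, and $[n]$ itself is the strict order. A profile is a list $S=(S_1,\dots,S_n)$.

Let $d_i(l)$ be the largest cut of agent $i$ that is at most $l$, with $d_i(l)=0$ if there is none. For $1\le m\le l\le n$, let
\[
\nu(m,l)=|\{i: d_i(l)\ge m\}|
\]
be the number of agents with a cut in $\{m,\dots,l\}$. This number is nonincreasing in $m$ and nondecreasing in $l$, and $\nu(m,n)=n$. We write $x^+=\max\{x,0\}$.

An \emph{assignment} is a doubly stochastic matrix $P=(p_{im})$, and $P_i(k)=\sum_{m\le k}p_{im}$ is the probability that agent $i$ receives one of the first $k$ objects. An \emph{assignment with supply $c\ge1$} is a nonnegative matrix whose rows sum to $1$ and whose columns sum to at most $c$. By the Birkhoff--von Neumann theorem, it can be implemented by a lottery that uses at most $\lceil c\rceil$ copies of each object. The supply is $1$ unless we say otherwise. A \emph{mechanism} selects an assignment at each profile.

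\subsection{Desirable Properties}

Agent $i$ \emph{weakly prefers} $P$ to $Q$ if $P_i(k)\ge Q_i(k)$ for all $k\in S_i$. She \emph{strictly prefers} it if, in addition, one of these inequalities is strict.

\paragraph{Ordinal Efficiency.} An assignment is ordinally efficient if no assignment is weakly preferred to it by all agents and strictly preferred by some agent.

\paragraph{Envy-Freeness.} An assignment $P$, with any supply, is envy-free if $P_i(k)\ge P_{i'}(k)$ for all agents $i,i'$ and all $k\in S_i$.

\paragraph{Strategyproofness.} A mechanism is strategyproof if, whatever the others report, each agent weakly prefers the outcome of her true report to the outcome of any other report in the domain.

\paragraph{Approximate Domination.} We say that $P$ \emph{$\alpha$-dominates} $Q$ if
\[
P_i(k)\ge\alpha\,Q_i(k)\qquad\text{for all } i\in[n] \text{ and } k\in S_i.
\]
For all nonnegative utilities consistent with the profile, each agent then has at least $\alpha$ times as much expected utility in $P$ as in $Q$. For $\alpha=1$ the condition says that everybody weakly prefers $P$ to $Q$.

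\subsection{Envy-Free Assignments and Menus}

We use a form of the classical feasibility condition for preemptive scheduling with release times and deadlines~\cite{Horn74}.

\begin{lemma}\label{lem:hall}
For each agent $i$, let $0=f_i(0)\le f_i(1)\le\dots\le f_i(n)=1$. Suppose that
\begin{equation}\label{eq:hall}
\sum_{i}\bigl(f_i(d_i(l))-f_i(j)\bigr)^+\le c\,(l-j)\qquad\text{for all } 0\le j<l\le n.
\end{equation}
Then there is an assignment $P$ with supply $c$ such that $P_i(k)\le f_i(k)$ for all $i$ and $k$, with equality when $k\in S_i$.
\end{lemma}

\begin{proof}
For each $i$ and $m$, create a demand of size $f_i(m)-f_i(m-1)$. It may be served from the objects $o_m,\dots,o_{m'}$, where $m'$ is the smallest cut of $i$ that is at least $m$. By the supply--demand form of Hall's theorem, all demands can be served provided that, for every set $X$ of objects, the demands confined to $X$ total at most $c|X|$. Each demand is confined to an interval, so it suffices to check intervals $X=\{o_{j+1},\dots,o_l\}$. The demand $(i,m)$ is confined to this interval exactly when $j<m\le d_i(l)$, so the condition is~\eqref{eq:hall}.

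In the resulting assignment, only the demands $(i,m)$ with $m\le k$ can contribute to $P_i(k)$. If $k\in S_i$, all of them contribute in full.
\end{proof}

A \emph{menu} of the profile $S$ is a sequence $0=t_0\le t_1\le\dots\le t_n=1$ whose increments $\delta_m=t_m-t_{m-1}$ satisfy
\begin{equation}\label{eq:menu}
\sum_{m=j+1}^{l}\nu(m,l)\,\delta_m\le l-j\qquad\text{for all } 0\le j<l\le n.
\end{equation}
The left side of~\eqref{eq:menu} equals $\sum_i(t_{d_i(l)}-t_j)^+$.

\begin{lemma}\label{lem:menu}
For every envy-free assignment $Q$ there is a menu $t$ such that $Q_i(k)=t_k$ for all $i$ and all $k\in S_i$. Conversely, every menu is related in this way to some envy-free assignment.
\end{lemma}

\begin{proof}
Given $Q$, put $t_k=\max_i Q_i(k)$. Envy-freeness gives $Q_i(k)=t_k$ for $k\in S_i$. Hence $Q_i(l)-Q_i(j)\ge(t_{d_i(l)}-t_j)^+$, and summing over $i$ gives~\eqref{eq:menu}. For the converse, apply Lemma~\ref{lem:hall} with $c=1$ and $f_i(k)=t_k$.
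\end{proof}

The menus form a polytope, which contains the sequence $t_k=k/n$. Define
\[
T_k(S)=\max\{t_k: t\text{ is a menu of } S\}.
\]
By Lemma~\ref{lem:menu}, if $k\in S_i$, then $T_k(S)$ is the largest value of $Q_i(k)$ over all envy-free assignments $Q$. We call it the \emph{claim} at $k$.

\section{Main Results}

Consider the example of non-uniqueness in~\cite{SY14}, with indifference classes in braces:
\[
\begin{array}{ll}
1,2: & o_1,\ \{o_2\ o_3\},\ o_4\\
3,4: & \{o_1\ o_2\},\ o_3,\ o_4.
\end{array}
\]
Here $T_1=1/2$ and $T_2=3/4$, as the recursion~\eqref{eq:greedy} below shows. So the agents together claim $5/2$ units of the first two objects. We first prove two general facts about claims, then use them to build the mechanisms, and finally show that the constants are optimal.

\subsection{Two Properties of the Claims}

Under EPS, an agent can sometimes raise her probability at one cut by reporting an additional cut~\cite{SY14}. She cannot change her claim in this way.

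\begin{lemma}\label{lem:inv}
If $k\in S_i\cap S_i'$, then $T_k(S_i,S_{-i})=T_k(S_i',S_{-i})$.
\end{lemma}

\begin{proof}
The numbers $\nu(m,l)$ with $m\le k\le l$ are positive and are the same at both profiles, since agent $i$ is counted in all of them. We show that they determine $T_k$. For $m=k,k-1,\dots,1$, define
\begin{equation}\label{eq:greedy}
\gamma_m=\min_{k\le l\le n}\ \frac{l-m+1-\sum_{r=m+1}^{k}\nu(r,l)\,\gamma_r}{\nu(m,l)},
\end{equation}
and let $l_m$ attain the minimum. Then
\begin{equation}\label{eq:tight}
\sum_{r=m}^{k}\nu(r,l)\,\gamma_r\le l-m+1\qquad(m\le k\le l),
\end{equation}
with equality for $l=l_m$. We prove that $T_k=\gamma_1+\dots+\gamma_k$.

Let $t$ be a menu with increments $\delta$, and put $D_m=\sum_{r=m}^k(\delta_r-\gamma_r)$. For $l=l_m$, the constraint~\eqref{eq:menu} and the equality in~\eqref{eq:tight} give $\sum_{r=m}^k\nu(r,l)(\delta_r-\gamma_r)\le0$. After summation by parts this reads
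\[
\nu(m,l)\,D_m\le\sum_{r=m+1}^{k}\bigl(\nu(r-1,l)-\nu(r,l)\bigr)D_r .
\]
The coefficients on the right are nonnegative, so $D_m\le0$ by downward induction on $m$. In particular, $t_k\le\gamma_1+\dots+\gamma_k$.

It remains to attain this bound. By~\eqref{eq:tight}, every numerator in~\eqref{eq:greedy} is at least $1$, so $\gamma_m\ge1/n$. For $m<k$ the numerator equals $1$ at $l=l_{m+1}$, so $\gamma_m\le1/\nu(m,k)$. Set
\[
t_j=\gamma_1+\dots+\gamma_j\quad(j\le k),\qquad t_j=\max\{t_k,\,j/n\}\quad(j>k).
\]
This sequence is nondecreasing and satisfies $t_j\ge j/n$ for all $j$. Taking $m=1$ and $l=n$ in~\eqref{eq:tight} gives $t_k\le1$, so $t_n=1$. We check~\eqref{eq:menu} in three cases. If $l<k$, each term $\nu(m,l)\gamma_m$ is at most $1$. If $l\ge k$ and $t_l=t_k$, the increments with index in $\{k+1,\dots,l\}$ vanish, and the constraint is trivial or follows from~\eqref{eq:tight}. Otherwise $t_l=l/n$, and the left side of~\eqref{eq:menu} is at most $n(t_l-t_j)\le l-j$. So $t$ is a menu.
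\end{proof}

The next lemma is the main step. It says that if each agent chooses her own menu, the total demand on any interval of objects is at most $e$ times its length. It says more: once the demands are divided by $e$, each agent can still be given the better of her reduced demand and equal division. This is what allows us to keep the assignment doubly stochastic.

\begin{lemma}\label{lem:e}
Let $t^1,\dots,t^n$ be menus of the same profile, let $0\le j<l\le n$, and write $d_i=d_i(l)$. Then
\begin{equation}\label{eq:e}
\sum_{i:\,d_i>j}\max\left\{\frac{d_i-j}{n},\ \frac{t^i_{d_i}-t^i_j}{e}\right\}\le l-j .
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $m$ ranges over $\{j+1,\dots,l\}$. Put $w_m=\nu(m,l)$ and $w_{l+1}=0$. This sequence is nonincreasing.

\medskip\noindent\emph{Step 1: a family of constraints.}
For real $0<x<y$, the increments $\delta$ of any menu satisfy
\begin{equation}\label{eq:window}
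\sum_{m:\,x<w_m\le y}(w_m-x)\,\delta_m\le|\{m: x<w_m\le y\}| .
\end{equation}
Indeed, if the index set is nonempty, it is an interval $\{m',\dots,m''\}$ with $w_{m''+1}\le x$. For $m$ in this interval, every agent with $m\le d_i\le m''$ is counted in $\nu(m,m'')$. Therefore $\nu(m,m'')\ge w_m-w_{m''+1}\ge w_m-x$, and~\eqref{eq:window} follows from~\eqref{eq:menu} for the pair $(m'-1,m'')$.

\medskip\noindent\emph{Step 2: averaging the constraints.}
For $0\le s<1$, let
\begin{equation}\label{eq:b}
b(s)=\frac{e^{-s}}{1-s}.
\end{equation}
Since $(\ln b)'(s)=s/(1-s)$, this function increases from $1$ to $\infty$. For $z>0$ and $w\ge0$, define
\[
E(z,w)=\{s\in(0,1): ze^{-s}<w\le z\,b(s)\},\qquad \kappa(z,w)=\frac{\text{length of }E(z,w)}{z}.
\]
If $w\ge z$, write $w=z\,b(\sigma)$. Then $E(z,w)$ is an interval with endpoints $\sigma$ and $1$, and
\[
\int_{E(z,w)}(w-ze^{-s})\,ds=ze^{-\sigma}-z\,(e^{-\sigma}-e^{-1})=\frac ze .
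\]
If $w<z$, the same integral is nonnegative. Apply~\eqref{eq:window} with $x=ze^{-s}$ and $y=z\,b(s)$, integrate over $s\in(0,1)$, and divide by $z$. For every menu and every $z>0$ we obtain
\begin{equation}\label{eq:kernel}
\frac1e\sum_{m:\,w_m\ge z}\delta_m\le\sum_m\kappa(z,w_m).
\end{equation}

\medskip\noindent\emph{Step 3: summing over the agents.}
Number the agents so that $d_1\ge\dots\ge d_n$. If $d_i>j$ and $z\in(i-1,i]$, then $w_m\ge z$ holds exactly when $m\le d_i$. By~\eqref{eq:kernel} for the menu $t^i$, the term of agent $i$ in~\eqref{eq:e} is therefore at most $\sum_m H(z,w_m)$, where
\[
H(z,w)=\max\left\{\frac{\mathbf 1[z\le w]}{n},\ \kappa(z,w)\right\}.
\]
Integrating over $z\in(i-1,i]$ and summing over $i$, we see that the left side of~\eqref{eq:e} is at most $\sum_m\int_0^nH(z,w_m)\,dz$. Since $H(z,0)=0$, it suffices to prove that
\begin{equation}\label{eq:one}
\int_0^nH(z,w)\,dz=1\qquad\text{for } 0<w\le n.
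\end{equation}

\medskip\noindent\emph{Step 4: the integral.}
Let $u=\min\{1,\ln(n/w)\}$. For $z>w$, write $z=we^v$. Then $H=\kappa=(1-v)^+/z$ and $dz=z\,dv$. So the range $w<z\le n$ contributes $u-u^2/2$.

For $z\le w$, write $z=w/b(\sigma)=w(1-\sigma)e^{\sigma}$ with $0\le\sigma<1$. Then $\kappa=e^{-\sigma}/w$ and $|dz|=w\sigma e^{\sigma}d\sigma$. We have $\kappa\ge1/n$ exactly when $\sigma\le u$, and this range contributes $\int_0^u\sigma\,d\sigma=u^2/2$.

The range $\sigma>u$ is empty if $u=1$. Otherwise $we^u=n$, so it is the range $0<z<n(1-u)$, on which $H=1/n$. In either case it contributes $1-u$. The three contributions sum to $1$, which proves~\eqref{eq:one}.
\end{proof}

\subsection{Possibility Results}

We use the standard device of making each agent an offer that does not depend on her own report. The offer is based on the claims that she would have if her preferences were strict.

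\begin{theorem}\label{thm:main}
For every $n$, there is a strategyproof and envy-free mechanism on the uniform domain whose outcome at each profile is doubly stochastic and $(1/e)$-dominates every envy-free assignment of that profile. Its outcome $P$ satisfies
\[
P_i(k)=\max\{k/n,\ T_k(S)/e\}\qquad\text{for all } i \text{ and all } k\in S_i.
\]
\end{theorem}

\begin{proof}
Given $S$, define
\[
B_i(k)=T_k([n],S_{-i}),\qquad f_i(k)=\max\{k/n,\ B_i(k)/e\}.
\]
Both functions are nondecreasing, vanish at $0$, equal $1$ at $n$, and do not depend on $S_i$. Adding cuts can only increase the numbers $\nu(m,l)$, so every menu of $([n],S_{-i})$ is a menu of $S$. Together with Lemma~\ref{lem:inv}, this gives
\begin{equation}\label{eq:offer}
B_i(k)\le T_k(S)\ \text{ for all } k,\qquad B_i(k)=T_k(S)\ \text{ for } k\in S_i .
\end{equation}

We first show that the offers $f_i$ are feasible. Fix $j<l$ and write $d_i=d_i(l)$. For each $i$, choose a menu $t^i$ of $([n],S_{-i})$ with $t^i_{d_i}=B_i(d_i)$. Since $t^i_j\le B_i(j)$,
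\begin{equation}\label{eq:increment}
B_i(d_i)-B_i(j)\le t^i_{d_i}-t^i_j .
\end{equation}
A difference of two maxima is at most the larger of the two corresponding differences, so
\[
f_i(d_i)-f_i(j)\le\max\left\{\frac{d_i-j}{n},\ \frac{t^i_{d_i}-t^i_j}{e}\right\}.
\]
All the $t^i$ are menus of $S$, and agents with $d_i\le j$ contribute nothing to~\eqref{eq:hall}. Hence Lemma~\ref{lem:e} gives~\eqref{eq:hall} with $c=1$. By Lemma~\ref{lem:hall}, there is a doubly stochastic $P$ with $P_i(k)\le f_i(k)$ for all $i$ and $k$, and with equality for $k\in S_i$. The mechanism selects any such $P$.

Now let $k$ be a true cut of agent $i$. A truthful report gives her $P_i(k)=f_i(k)$. Any other report leaves $f_i$ unchanged and so gives her at most $f_i(k)$. Thus the mechanism is strategyproof. By~\eqref{eq:offer}, every agent $i'$ has
\[
P_{i'}(k)\le f_{i'}(k)\le\max\{k/n,\ T_k(S)/e\}=P_i(k),
\]
so $P$ is envy-free. Finally, every envy-free $Q$ has $Q_i(k)\le T_k(S)\le e\,P_i(k)$.
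\end{proof}

In particular, every agent receives at least a $1/e$ fraction of her EPS probability for each upper contour set, and never less than under equal division. For $n\ge3$ the mechanism is not ex post efficient, and by~\cite[Theorem~1]{SY14} it cannot be. With additional supply, the same construction meets the claims exactly.

\begin{theorem}\label{thm:supply}
For every $n$, there is a strategyproof and envy-free mechanism with supply $e$ on the uniform domain whose outcome satisfies $P_i(k)=T_k(S)$ for all $i$ and all $k\in S_i$. Every agent weakly prefers this outcome to every envy-free assignment with supply $1$.
\end{theorem}

\begin{proof}
Use the offers $B_i$ in place of $f_i$. By~\eqref{eq:increment} and Lemma~\ref{lem:e}, they satisfy~\eqref{eq:hall} with $c=e$. Lemma~\ref{lem:hall} gives an assignment $P$ with supply $e$ such that $P_i(k)\le B_i(k)$, with equality for $k\in S_i$. The mechanism is strategyproof because $B_i$ does not depend on $S_i$. The other assertions follow from~\eqref{eq:offer}.
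\end{proof}

Both proofs remain valid if $e$ is replaced by any fixed larger rational number. The mechanisms then run in polynomial time: the offers are computed from~\eqref{eq:greedy}, and the assignment from one transportation problem.

\subsection{Impossibility Results}

We now show that the constant $e$ is already needed at a single profile, with no requirement of incentives or fairness on the outcome.

\begin{theorem}\label{thm:tight}
Let $1\le c<e$. For all sufficiently large $n$, there is a uniform profile, in which each agent has at most two indifference classes, such that:
\begin{enumerate}
\item[(a)] no assignment $(1/c)$-dominates all ordinally efficient and envy-free assignments; and
\item[(b)] no assignment with supply $c$ is weakly preferred by every agent to all ordinally efficient and envy-free assignments with supply $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi(s)=\ln b(s)$, with $b$ as in~\eqref{eq:b}. Choose $0<s_0<s_1<1$ with $1+e^{s_1}-e^{s_0}>c$. For a positive integer $K$, put
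\[
\eta=\ln(1+1/K),\qquad \lambda=\frac{s_0}{s_0+\eta},\qquad \rho=1+\lambda(e^{s_1}-e^{s_0}).
\]
Take $K$ so large that $\eta\le\phi(s_0)$ and $\rho>c$. Let $R=\lceil\max\{1,\phi(s_1)\}/\eta\rceil$, and choose a positive integer $L$ with $(L-2R)\rho>cL$.

The profile has groups $g=1,\dots,L$. Group $g$ consists of $n_g=LK^g(K+1)^{L-g}$ agents with the preference
\[
\{o_1\ \dots\ o_g\},\ \{o_{g+1}\ \dots\ o_n\}.
\]
Any $n\ge\sum_gn_g$ will do, and the remaining agents are indifferent between all objects.

Fix $k$ with $R<k\le L-R$. We construct an ordinally efficient and envy-free assignment in which each member of group $k$ receives her top class with probability at least $\rho/n_k$. Write $x_g=(g-k)\eta$, so that $n_g=n_ke^{-x_g}$. For $s\in[s_0,s_1]$, let
\[
m(s)=k-\lfloor\phi(s)/\eta\rfloor,\qquad h(s)=k+\lfloor s/\eta\rfloor .
\]
Then $1\le m(s)<k\le h(s)\le L$. We begin with a partial assignment in two parts.
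\begin{enumerate}
\item For $k\le g\le L$, divide $o_g$ equally within group $g$.
\item For each $s\in[s_0,s_1]$, give every member of the groups $m(s),\dots,h(s)$ an amount $\lambda e^s\,ds/n_k$ of the object $o_{m(s)}$. We call this \emph{layer} $s$. An agent's share of an object is the integral over the layers in which she receives it.
\end{enumerate}
A member of group $k$ receives every layer, so her total is $\rho/n_k$.

We check that no object is overused. Since $-\phi(s)\le x_{m(s)}$ and $x_{h(s)}\le s$, the number of agents who receive layer $s$ is
\[
n_k\sum_{g=m(s)}^{h(s)}e^{-x_g}\le n_k\left(b(s)+\frac1\eta\int_{-\phi(s)}^{s}e^{-x}\,dx\right)=n_k\,b(s)\left(1+\frac s\eta\right).
\]
So layer $s$ uses at most
\[
\lambda\,\frac{s+\eta}{\eta(1-s)}\,ds\le\frac{s}{\eta(1-s)}\,ds=\frac{\phi'(s)}{\eta}\,ds
\]
of its object. Over the layers that use a given object, $\phi$ varies by at most $\eta$. Hence at most one unit of that object is used. The two parts use different objects.

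Next we check that there is no envy. Everything given so far lies in the recipient's top class. Let $v_g$ be the total held by a member of group $g$. For $g\le k$, group $g$ receives all layers with $m(s)\le g$, so $v_1\le\dots\le v_k$. For $k\le g<L$, the layers received by group $g$ but not by group $g+1$ have $x_g\le s<x_{g+1}$. Therefore
\[
n_k(v_{g+1}-v_g)\ge e^{x_{g+1}}-e^{x_g}-\lambda\int_{x_g}^{x_{g+1}}e^s\,ds\ge0 .
\]
Thus nobody envies a member of an earlier group. If $g'>g$, whatever a member of group $g'$ holds among $o_1,\dots,o_g$ comes from layers with $m(s)\le g<g'\le h(s)$. Group $g$ receives these layers too, so nobody envies a member of a later group.

To complete the assignment, divide what remains of each $o_m$ with $m\le L$ equally among all members of the groups $m,\dots,L$. This creates no envy. A member of group $L$ now holds at most $L/n_L\le1$. She envies nobody, so every agent holds at most $1$. Fill the rows with $o_{L+1},\dots,o_n$, which lie in everybody's last class. The result is doubly stochastic and envy-free. The top-class probabilities of the members of the $L$ groups sum to $L$, the largest possible value, so the result is also ordinally efficient.

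Finally, an assignment as in (a) would give each group $k$ with $R<k\le L-R$ at least $\rho/c$ units of the first $L$ objects. An assignment as in (b) would give each such group at least $\rho$ units, out of a supply of $cL$. Both contradict $(L-2R)\rho>cL$.
\end{proof}

Theorem~\ref{thm:tight} rests on the agents' disagreement among envy-free assignments. If the designer may choose a single benchmark at each profile, that obstacle disappears, but incentives still force a constant loss. The proof uses the three preference types behind~\cite[Theorem~1]{SY14}.

\begin{proposition}\label{prop:single}
Let $n=2r\ge4$. Suppose that a strategyproof and envy-free mechanism on the uniform domain $\alpha$-dominates, at each profile, at least one ordinally efficient and envy-free assignment. Then $\alpha\le(4r+4)/(5r+3)$, a bound that tends to $4/5$.
\end{proposition}

\begin{proof}
Consider the following types and numbers of agents.
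\[
\begin{array}{llcc}
 & & \text{Profile 1} & \text{Profile 2}\\
A: & o_1,\ \{o_2\ \dots\ o_n\} & r & r\\
B: & o_1,\ o_2,\ \{o_3\ \dots\ o_n\} & r & 1\\
C: & \{o_1\ o_2\},\ \{o_3\ \dots\ o_n\} & 0 & r-1
\end{array}
\]
Take an ordinally efficient and envy-free assignment at either profile, with menu $t$. No agent of type $A$ holds any of $o_2$. Otherwise the other $r\ge2$ agents would hold less than two units of $\{o_1,o_2\}$, so one of them would hold a later object and could trade it for $o_2$. At Profile~1 it follows that $t_1=1/(2r)$ and $t_2=3/(2r)$.

At Profile~2, if no agent of type $C$ holds any of $o_1$, then $t_1=1/(r+1)$. If one does, ordinal efficiency implies that the agent of type $B$ holds none of $o_2$. Then $t_2=t_1$, every agent holds exactly $t_1$ of the first two objects, and $t_1=1/r$. In both cases $t_1\ge1/(r+1)$.

Now consider the mechanism, and pass from Profile~1 to Profile~2 by changing one agent at a time from $B$ to $C$. Both types have a cut at $2$, so strategyproofness keeps $P_i(2)$ fixed for the agent who changes. By envy-freeness, all $r$ agents with this cut have the same value of $P_i(2)$. So at Profile~2 each of them still has at least $3\alpha/(2r)$, while each agent of type $A$ has at least $\alpha/(r+1)$ of $o_1$. Hence $\alpha\bigl(\frac32+\frac r{r+1}\bigr)\le2$.
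\end{proof}

Our last result shows that Theorem~\ref{thm:supply} depends on the common order. Outside the uniform domain, the definitions of Section~2 apply with each agent's own upper contour sets.

\begin{proposition}\label{prop:full}
Let $n=q^3$ for a prime $q\ge5$. There is a profile of dichotomous preferences, without a common order, at which supply at least $n^{1/3}/4$ is needed for an assignment that every agent weakly prefers to all ordinally efficient and envy-free assignments with supply $1$.
\end{proposition}

\begin{proof}
Identify the agents with the polynomials of degree at most $2$ over $\mathbb F_q$, and identify $q^2$ of the objects with the points of $\mathbb F_q^2$. An agent's top class is her graph. Each graph has $q$ points, each point lies on $q^2$ graphs, and two graphs share at most two points.

Fix an agent $i$ and give her $1/(4q)$ of each point of her graph. Divide the rest of every point equally among the other agents whose graphs contain it. Each of these other shares is at most $1/q^2\le1/(4q)$. So no agent holds more than one unit, and we fill the rows with the remaining objects. Every agent holds at most $1/(2q)$ of another agent's top class. Agent $i$ holds $1/4$ of her own top class, and every other agent holds at least $(q-2)/q^2\ge1/(2q)$ of hers. Thus the assignment is envy-free. It is ordinally efficient because every point goes to agents who rank it first.

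Since $i$ was arbitrary, an assignment as in the statement gives each of the $q^3$ agents at least $1/4$ unit of the $q^2$ points. Its supply is therefore at least $q/4$.
\end{proof}

\end{document}
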